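\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill$\Box$\medskip}
\newcommand{\eps}{\varepsilon}

\title{Fixed size determinantal sampling designs without rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we give a short proof of the theorem of Loonis and Mary that provides, in closed form, a fixed size determinantal sampling design with any prescribed first order inclusion probabilities. We subtract from their kernel a diagonal matrix of zeros and ones. All the entries are then given by one product formula, and the projection identity becomes a telescoping sum. The same computation also proves Kadison's carpenter's theorem for infinite sequences.
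\end{abstract}

\section{Introduction}

A survey statistician usually fixes the probability $\Pi_k$ of observing each unit $k$ of a population $U=\{1,\ldots,N\}$, and then looks for a sampling design that:
\begin{itemize}
\item respects these probabilities,
\item always selects $n=\sum_k\Pi_k$ units,
\item has computable joint inclusion probabilities.
\end{itemize}
The main construction of \citet{LM} meets the three requirements. They write down an explicit matrix $P^\Pi$ with diagonal $\Pi$ and show that it is a real projection, hence the kernel of a fixed size determinantal design (Theorem 5.2 of the arXiv version, whose numbering we follow). Their proof identifies $P^\Pi$ with the outcome of a chain of plane rotations.

We prove the same statement, for the same matrix, from one observation. The diagonal of $P^\Pi$ and its four kinds of off-diagonal entries obey a single formula, provided that $1$ is subtracted from the diagonal wherever the cumulated probabilities reach or pass an integer. The new diagonal consists of the increments of the fractional part of the cumulated probabilities. For this reason, the sum that defines the square of the matrix telescopes.

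Section \ref{secDef} recalls how a projection defines a design. Section \ref{secMain} discusses earlier approaches, then states and proves the theorem. Section \ref{secInf}, on which the rest does not depend, applies the argument to infinite sequences.

\section{Definition and general properties}\label{secDef}

\subsection{Definition}

A sampling design is the law of a random subset $\mathbb S$ of $U$. We write $\pi_k=pr(k\in\mathbb S)$ and $\pi_{kl}=pr(k,l\in\mathbb S)$. The principal submatrix of $K$ on $s\subseteq U$ is $K_{|s}$. Empty products and determinants equal $1$, and projections are always orthogonal.

\begin{definition}[Determinantal sampling design]
Given a Hermitian matrix $K$ indexed by $U$, we say that $\mathbb S$ has law $DSD(K)$ when $pr(s\subseteq\mathbb S)=\det(K_{|s})$ for every $s\subseteq U$.
\end{definition}

By inclusion-exclusion there is at most one such law. It satisfies $\pi_k=K_{kk}$.

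\subsection{Sample size}

The next fact is classical, see \citet{Lyons}. We include the usual argument.

\begin{proposition}[Projection kernels]\label{propProj}
If $K$ is a real projection of trace $n$, then $DSD(K)$ exists and has fixed size $n$.
\end{proposition}

\begin{proof}
Write $K=VV^T$ with $V^TV=I_n$, let $V_s$ consist of the rows of $V$ indexed by $s$, and let $Z=\mathrm{diag}(z_1,\ldots,z_N)$. The Cauchy-Binet formula gives
\[
\sum_{\sharp s=n}\det(V_s)^2\prod_{k\in s}(1+z_k)=\det(I_n+V^TZV)=\det(I_N+ZK)=\sum_{s\subseteq U}\det(K_{|s})\prod_{k\in s}z_k.
\]
Comparing coefficients, the weights $\det(V_s)^2$ on the samples of size $n$ sum to $1$ and have the required inclusion probabilities.
\end{proof}

\section{Constructing fixed size designs with prescribed probabilities}\label{secMain}

\subsection{Earlier approaches}

That some projection has diagonal $\Pi$ follows from the theorem of \citet{Horn}, which has short inductive proofs (see \citet{CL}). Such proofs do not display the entries, and these are what the statistician needs. To obtain them, \citet{LM} start from a diagonal projection and apply the successive rotations of \citet[Theorem 7]{K1}. They determine each angle by the formulas of \citet{DHST}, and then compute the entries left after all the conjugations. \citet{L23} finds the matrix again as a special case of a parametrization of all kernels, based on the method of \citet{FMPS}. These are the two derivations of $P^\Pi$ that we know.

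Some ingredients of our proof are familiar in other settings. Cross-border units and the products $(\gamma_r^{r'})^2$ below occur in Deville's systematic sampling, see \citet{Chauvet}. The matrix $G$ below has the product form of the single-pair, or Green's, matrices of \citet{GK}. Comparing a projection with a diagonal one is usual in the study of Kadison's integrality condition (\citet{KL}), where the individual diagonal terms are rounded rather than their partial sums.

\subsection{The kernel}

Suppose that $0<\Pi_k<1$ for all $k$, and that $n=\sum_k\Pi_k$ is an integer. We keep the notation of Loonis and Mary, with the additional abbreviation $\beta$:
\begin{itemize}
\item $k_0=0$ and, for $1\le r\le n$, $k_r$ is the first $k$ such that $\Pi_1+\cdots+\Pi_k\geq r$. The units $k_1<\cdots<k_n=N$ are called \textit{cross-border}.
\item For $k=k_r$ with $r\geq1$, $\alpha_k=r-(\Pi_1+\cdots+\Pi_{k-1})$ and $\beta_k=\Pi_k-\alpha_k$.
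\item For $r\le r'$, $\displaystyle\gamma_r^{r'}=\prod_{j\in\{k_{r+1},\ldots,k_{r'}\}}\sqrt{\frac{\alpha_j\beta_j}{(1-\alpha_j)(1-\beta_j)}}$.
\end{itemize}
Then $P^\Pi$ is the real symmetric matrix with diagonal $\Pi$ whose other entries are given in Table \ref{tab}.

\begin{table}[h!]
\centering
\caption{The entries $P^\Pi_{kl}$ for $k>l$, after \citet{LM}}\label{tab}
\medskip
\renewcommand{\arraystretch}{2}
\begin{tabular}{|c|c|c|}\hline
 & $l=k_r$ & $k_r<l<k_{r+1}$\\ \hline
$k_{r'}<k<k_{r'+1}$ & $-\sqrt{\Pi_k}\sqrt{\frac{(1-\Pi_l)\beta_l}{1-\beta_l}}\,\gamma_r^{r'}$ & $\sqrt{\Pi_k}\sqrt{\Pi_l}\,\gamma_r^{r'}$\\ \hline
$k=k_{r'+1}$ & $-\sqrt{\frac{(1-\Pi_k)\alpha_k}{1-\alpha_k}}\sqrt{\frac{(1-\Pi_l)\beta_l}{1-\beta_l}}\,\gamma_r^{r'}$ & $\sqrt{\frac{(1-\Pi_k)\alpha_k}{1-\alpha_k}}\sqrt{\Pi_l}\,\gamma_r^{r'}$\\ \hline
\end{tabular}
\end{table}

We now set up the formula that replaces the table. Let $f_k\in[0,1)$ be the fractional part of $\Pi_1+\cdots+\Pi_k$. Let $\eps_k=1$ if $k$ is cross-border and $\eps_k=0$ otherwise, and put
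\[
d_k=\Pi_k-\eps_k=f_k-f_{k-1}.
\]
At the two ends of the population,
\begin{equation}\label{ends}
f_0=\eps_1=0,\qquad f_N=1-\eps_N=0.
\end{equation}
Imaginary square roots will keep track of the signs: we set $\sqrt{d_k}=i^{\eps_k}\sqrt{|d_k|}$ and
\[
\rho_j=\left(i\sqrt{\frac{f_j}{1-f_j}}\right)^{\eps_j-\eps_{j+1}}\quad(1\le j<N),\qquad R_{kl}=R_{lk}=\rho_l\cdots\rho_{k-1}\quad(l\le k).
\]
There is no division by zero, because $f_j=0$ forces $\eps_j=1$ and $\eps_{j+1}=0$. Finally, define two symmetric matrices by
\begin{equation}\label{defG}
E=\mathrm{diag}(\eps_1,\ldots,\eps_N),\qquad G_{kl}=\sqrt{d_k}\sqrt{d_l}\,R_{kl}.
\end{equation}

\subsection{The projection property}

\begin{theorem}[Loonis and Mary]\label{thMain}
$P^\Pi$ is a real projection. The design $DSD(P^\Pi)$ has fixed size $n$ and satisfies $\pi_k=\Pi_k$ for all $k\in U$.
\end{theorem}

\begin{proof}
\textit{We have $P^\Pi=E+G$.} On the diagonal this is the definition of $d_k$. For $k>l$, the powers of $i$ in $G_{kl}$ multiply to $i^{\eps_k+\eps_l+(\eps_l-\eps_k)}=(-1)^{\eps_l}$, the sign in the table. In $|R_{kl}|$ only cross-border units $j$ contribute, and they satisfy $f_j=\beta_j$ and $f_{j-1}=1-\alpha_j$. Such a unit contributes $\sqrt{\beta_j/(1-\beta_j)}$ through $\rho_j$ if $l\le j<k$, and $\sqrt{\alpha_j/(1-\alpha_j)}$ through $\rho_{j-1}$ if $l<j\le k$. The units strictly between $l$ and $k$ thus give $\gamma_r^{r'}$. The units $l$ and $k$, together with $\sqrt{|d_l|}$ and $\sqrt{|d_k|}$, give the two other factors in the table.

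\smallskip
\textit{The square of $G$ telescopes.} Note first that
\begin{equation}\label{rho}
\rho_j^2\,(f_j-\eps_j)=f_j-\eps_{j+1},\qquad \rho_j^2\,(1-f_j-\eps_{j+1})=1-f_j-\eps_j.
\end{equation}
Both equalities are trivial if $\eps_j=\eps_{j+1}$, and otherwise both restate $\rho_j^2=\big(f_j/(f_j-1)\big)^{\eps_j-\eps_{j+1}}$. Since $d_j=f_j-f_{j-1}$, they give
\begin{align}
d_jR_{lj}^2&=(f_j-\eps_{j+1})R_{l,j+1}^2-(f_{j-1}-\eps_j)R_{lj}^2 &&(j<l),\label{left}\\
d_jR_{kj}^2&=(1-f_{j-1}-\eps_{j-1})R_{k,j-1}^2-(1-f_j-\eps_j)R_{kj}^2 &&(j>k).\label{right}
\end{align}
Let $l\le k$. The product $R_{kj}R_{jl}$ equals $R_{kl}R_{lj}^2$ for $j<l$, $R_{kl}$ for $l\le j\le k$, and $R_{kl}R_{kj}^2$ for $j>k$. Summing \eqref{left} and \eqref{right}, whose outer terms vanish by \eqref{ends}, we obtain
\begin{align}
(G^2)_{kl}&=G_{kl}\Big[\sum_{j<l}d_jR_{lj}^2+\sum_{l\le j\le k}d_j+\sum_{j>k}d_jR_{kj}^2\Big]\nonumber\\
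&=G_{kl}\big[(f_{l-1}-\eps_l)+(f_k-f_{l-1})+(1-f_k-\eps_k)\big]\label{square}\\
&=G_{kl}\,(1-\eps_k-\eps_l).\nonumber
\end{align}
By symmetry this holds for all $k,l$, that is, $G^2=G-EG-GE$. As $E^2=E$, it follows that $(E+G)^2=E+G$. The real symmetric matrix $P^\Pi$ is therefore a projection. Its diagonal is $\Pi$ and its trace is $n$, so Proposition \ref{propProj} gives the remaining assertions.
\end{proof}

\begin{corollary}[Existence and joint probabilities]
\leavevmode
\begin{enumerate}
\item Every $\Pi\in[0,1]^N$ with integer sum is the vector of first order inclusion probabilities of a fixed size determinantal design with a real kernel (\citet{LM}, Theorem 5.1).
\item Under $DSD(P^\Pi)$, $\pi_{kl}=\Pi_k\Pi_l-d_kd_l\,\rho_l^2\cdots\rho_{k-1}^2$ for all $l<k$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first point, apply the theorem to the units with $0<\Pi_k<1$, if there are any, and add a diagonal block of zeros and ones for the others. The second point is a $2\times2$ determinant.
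\end{proof}

Let us compare with the original proof. Its three stages (Kadison's sequence of matrices, the determination of the angles, and the computation of the entries through the successive conjugations) all disappear, and no outside result on prescribed diagonals takes their place. The projection identity rests on the scalar relations \eqref{rho} alone. The computation \eqref{square} is the same on and off the diagonal and in all four cells of the table. Consecutive cross-border units and integer partial sums need no separate treatment.

\begin{example}
For the second numerical vector of \citet[Section 5]{LM}, we find
\[
\begin{array}{c|ccccccc}
k&1&2&3&4&5&6&7\\ \hline
\Pi_k&1/2&1/5&3/4&4/5&2/5&3/5&3/4\\
f_k&1/2&7/10&9/20&1/4&13/20&1/4&0\\
\eps_k&0&0&1&1&0&1&1\\
d_k&1/2&1/5&-1/4&-1/5&2/5&-2/5&-1/4\\
\rho_k^2&1&-3/7&1&-1/3&-7/13&1&
\end{array}
\]
Thus $P^\Pi_{54}=\sqrt{2/5}\cdot i\sqrt{1/5}\cdot i\sqrt{1/3}=-\sqrt2/(5\sqrt3)$, as in their matrix. For this entry the three sums in \eqref{square} are $-11/20$, $4/20$ and $7/20$. Their total is $0=1-\eps_5-\eps_4$.
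\end{example}

\section{Constructing projections with an infinite prescribed diagonal}\label{secInf}

Let $(\Pi_k)_{k\geq1}$ be a sequence in $(0,1)$, and set $a=\sum_{\Pi_k<1/2}\Pi_k$ and $b=\sum_{\Pi_k\geq1/2}(1-\Pi_k)$. \citet{K2} proved that it is the diagonal of a projection of $\ell^2$ if and only if
\begin{equation}\label{kad}
a+b=\infty,\qquad\text{or}\qquad a+b<\infty\ \text{ and }\ a-b\in\mathbb Z.
\end{equation}
The sufficiency is his carpenter's theorem. \citet{BJ} obtained the real case, by reordering and partitioning the sequence and using different constructions for the two alternatives. Formula \eqref{defG}, with $\eps_k=f_{k-1}+\Pi_k-f_k\in\{0,1\}$, makes sense for any such sequence, and it covers both alternatives in the given order. Terms equal to $0$ or $1$ can again be added as a diagonal block.

\begin{theorem}[Carpenter's theorem in closed form]
Under \eqref{kad}, $P=E+G$ is the matrix of a real projection of $\ell^2$ with diagonal $(\Pi_k)$.
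\end{theorem}

\begin{proof}
As before, $P$ is real and symmetric with diagonal $(\Pi_k)$. Fix $k$ and set $B_j=(1-f_j-\eps_j)R_{kj}^2$ for $j\geq k$. This is the outer term in the sum of \eqref{right}, so \eqref{square} remains true provided that $B_j\to0$.

Summing \eqref{left} gives $G_{jk}^2\le\sum_{m\le j}G_{jm}^2=d_j(f_j-\eps_j)$. Hence $|d_kR_{kj}^2|\le|f_j-\eps_j|$, and
\begin{equation}\label{bound}
|d_kB_j|\le f_j(1-f_j).
\end{equation}
In the second case of \eqref{kad}, the distance from $\Pi_1+\cdots+\Pi_j$ to $\mathbb Z$ tends to $0$, and so does $B_j$. In the first case, $\sum_j|d_j|\geq a+b=\infty$. By \eqref{right} and \eqref{bound}, the nondecreasing sums $\sum_{k<j\le M}G_{kj}^2=d_k(B_k-B_M)$ are bounded. Therefore $B_j$ converges and
\[
\sum_{j>k}|d_j||B_j|\le|d_k|^{-1}\sum_{j>k}G_{kj}^2<\infty,
\]
which forces the limit to be $0$.

Thus the rows of $P$ are square summable and $P^2=P$ entry by entry. For finitely supported $y$ we get $\|Py\|^2=\langle Py,y\rangle\le\|Py\|\,\|y\|$. So $P$ extends to a bounded self-adjoint idempotent operator.
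\end{proof}

\begin{thebibliography}{99}

\bibitem[Bownik and Jasper(2014)]{BJ}
Bownik, M. and Jasper, J. (2014). Constructive proof of the Carpenter's Theorem. \textit{Canadian Mathematical Bulletin}, 57:463--476. arXiv:1302.6632.

\bibitem[Carlen and Lieb(2009)]{CL}
Carlen, E.~A. and Lieb, E.~H. (2009). Short proofs of theorems of Mirsky and Horn on diagonals and eigenvalues of matrices. arXiv:0904.0734.

\bibitem[Chauvet(2012)]{Chauvet}
Chauvet, G. (2012). On a characterization of ordered pivotal sampling. \textit{Bernoulli}, 18:1320--1340.

\bibitem[Dhillon et~al.(2005)]{DHST}
Dhillon, I.~S., Heath, R.~W., Sustik, M.~A. and Tropp, J.~A. (2005). Generalized finite algorithms for constructing Hermitian matrices with prescribed diagonal and spectrum. \textit{SIAM Journal on Matrix Analysis and Applications}, 27:61--71.

\bibitem[Fickus et~al.(2013)]{FMPS}
Fickus, M., Mixon, D.~G., Poteet, M.~J. and Strawn, N. (2013). Constructing all self-adjoint matrices with prescribed spectrum and diagonal. \textit{Advances in Computational Mathematics}, 39:585--609.

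\bibitem[Gantmacher and Krein(2002)]{GK}
Gantmacher, F.~R. and Krein, M.~G. (2002). \textit{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}. Revised edition, AMS Chelsea.

\bibitem[Horn(1954)]{Horn}
Horn, A. (1954). Doubly stochastic matrices and the diagonal of a rotation matrix. \textit{American Journal of Mathematics}, 76:620--630.

\bibitem[Kadison(2002a)]{K1}
Kadison, R.~V. (2002a). The Pythagorean theorem: I. The finite case. \textit{Proceedings of the National Academy of Sciences}, 99:4178--4184.

\bibitem[Kadison(2002b)]{K2}
Kadison, R.~V. (2002b). The Pythagorean theorem: II. The infinite discrete case. \textit{Proceedings of the National Academy of Sciences}, 99:5217--5222.

\bibitem[Kaftal and Loreaux(2016)]{KL}
Kaftal, V. and Loreaux, J. (2016). Kadison's Pythagorean theorem and essential codimension. arXiv:1609.06754.

\bibitem[Loonis(2023)]{L23}
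Loonis, V. (2023). Constructing all determinantal sampling designs. \textit{Survey Methodology}, 49(2).

\bibitem[Loonis and Mary(2019)]{LM}
Loonis, V. and Mary, X. (2019). Determinantal sampling designs. \textit{Journal of Statistical Planning and Inference}, 199:60--88. arXiv:1510.06618.

\bibitem[Lyons(2003)]{Lyons}
Lyons, R. (2003). Determinantal probability measures. \textit{Publications Math\'ematiques de l'IH\'ES}, 98:167--212.

\end{thebibliography}
\end{document}
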